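# THE EXACT OPTIMALITY OF ONE–WAY MULTIGRID ALGORITHMS FOR BLACK–BOX FIXED–POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a fixed-point problem that is accessible through a family of iteration mappings, one for each grid-level. Each level has its own convergence rate, discretization error bound, and cost. Chow and Tsitsiklis showed that, when these are power laws, a one-way multigrid algorithm is optimal up to a constant factor among predetermined compositions of the mappings. On the space of bounded sequences, we remove the constant factor, the restriction on the algorithms, and the power laws. If finer grids are no cheaper and converge no faster, the complexity over all adaptive randomized algorithms equals the infimum of the costs of one-way algorithms, at every accuracy. For contractions and finitely many levels, a space of polynomial dimension gives the same bound up to a small additive error. For contractions on an infinite-dimensional Hilbert space, relaxed one-way algorithms are exactly optimal among deterministic algorithms whose sequence of levels is fixed in advance. For power laws, we determine the leading constant of the complexity.

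## I. INTRODUCTION

A problem that cannot be solved exactly can often be discretized on many grids, with finer grids giving better answers at a higher price. The simplest way to use such a family is to iterate on a coarse grid, pass the result to a finer grid, and never go back. This is a *one-way multigrid* algorithm. Many alternatives are conceivable: one may return to coarse grids, extrapolate across grids, choose levels in the light of observed residuals, or randomize. This paper asks how much such devices can gain in the worst case.

We use the framework of Chow and Tsitsiklis [CT90]. A point $x_0^*$ of a metric space is to be found within accuracy $\epsilon$, starting from a point at distance at most $R$ from it. For each grid-level $h$, a mapping $A_h$ is available as a black box, and the following is known:

1. Applying $A_h$ $t$ times multiplies the distance to its fixed point $x_h^*$ by at most $K(h)\alpha(h)^t$.
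2. The distance from $x_h^*$ to $x_0^*$ is at most $D(h)$.
3. One evaluation of $A_h$ costs $C(h)$.

In [CT90], $K$ is constant, $\alpha(h)=1-f_1h^q$, $C(h)=f_2h^{-r}$, and $D(h)=f_3h^s$. The main result there is that the complexity is of order $(f_2/f_1)(f_3/\epsilon)^p$, where $p=(q+r)/s$, and that a one-way algorithm attains this order. The lower bound covers only compositions $A_{h_m}^{t_m}\cdots A_{h_1}^{t_1}$ chosen in advance. The constants in the two bounds are also far apart: for $K=q=r=s=1$, the proofs give $0.04$ and about $69$.

Our results can be summarized as follows. By the triangle inequality, $t$ iterations at level $h$ turn an error bound $e$ into

$$K(h)\alpha(h)^t\big(e+D(h)\big)+D(h). \tag{1.1}$$

Let $W$ be the infimum of the costs at which repeated use of (1.1) brings $R$ down to $\epsilon$. The main result, Theorem 4.1, is that **on $\ell_\infty$, no algorithm improves on $W$ at all**. We construct a single random instance on which every measurable adaptive randomized algorithm has probability zero of reaching accuracy $\epsilon$ at a cost below $W$. The functions $K,\alpha,C,D$ need no special form. When $\alpha$ and $C$ are nonincreasing in $h$, one-way algorithms suffice in the definition of $W$.

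Three further results complement this one.

- For contractions and finitely many levels, a maximum-norm space of polynomial dimension gives the same lower bound, up to a small additive error (Theorem 4.2). Some largeness of the space is necessary (Section VII).
- For contractions on an infinite-dimensional Hilbert space, (1.1) can be improved by one relaxation step per level. The resulting algorithms are exactly optimal among deterministic algorithms that fix their sequence of levels in advance but choose their points freely (Theorem 5.1).
- For power laws with $q>0$, we have $W\sim\kappa\,(f_2/f_1)(f_3/\epsilon)^p$ as $\epsilon\to0$, where
$$\kappa=\inf_{u>v>1}\frac{\log[K(u+1)/(v-1)]}{v^{-p}-u^{-p}}.$$
For $q=0$ and $r>0$, we find $W$ up to an additive term independent of $\epsilon$ (Theorem 6.1).

Besides [CT90], the closest earlier work is Chow's thesis [C89], for which we rely on the account in [CT90, Section VIII]. It shows under general assumptions that one-way algorithms are as good as other multigrid algorithms, and it also treats iterates that depend on earlier iterates at the current level. Our Lemma 3.2 is a result of that kind.

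Several later papers optimize the levels or iteration counts within an error bound for a given method [WWZ22, VG23, AHH26]. In particular, [WWZ22] obtains the optimal order, with a sharpness example for the given iteration, and [AHH26] minimizes cost subject to a recursion similar to (1.1). Paing and Jacot [PJ26] prove lower bounds for unrestricted algorithms, up to constant factors, in a different model where the levels approximate a gradient uniformly.

For a single contraction in high dimension, the optimality of simple iteration is classical [NY83, S01]; see [PR22] for residuals and [JR26] for derivative information. Our contribution is the exact answer when many levels interact, so that a query at one level reveals something about all the others. We are not aware of an earlier result of this type.

**Outline**

Section II sets up the model, and Section III gives the upper bound. Section IV proves the matching lower bound. Section V treats Hilbert spaces. Section VI evaluates the complexity for power laws. Section VII contains examples, and Section VIII describes what remains open.

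## II. PROBLEMS AND BLACK–BOX ALGORITHMS

Let $(M,d)$ be a metric space with a starting point $o$. In a normed space, we take $o=0$. We write $b_+=\max\{b,0\}$, and logarithms are natural.

**Definition 2.1:** (a) A *problem* $P$ consists of a Borel set $H\subset(0,1]$ of levels, a number $R>0$, and Borel functions $K\ge1$, $\alpha\in(0,1)$, $C>0$, $D>0$ on $H$. It is *monotone* if $\alpha$ and $C$ are nonincreasing in $h$.

(b) An *instance* of $P$ consists of a point $x_0^*$ with $d(o,x_0^*)\le R$ and, for each $h\in H$, a mapping $A_h:M\to M$ and a point $x_h^*$, such that

$$d(A_h^tx,x_h^*)\le K(h)\alpha(h)^t\,d(x,x_h^*),\qquad \forall x\in M,\ t=0,1,\ldots, \tag{2.1}$$

$$d(x_h^*,x_0^*)\le D(h). \tag{2.2}$$

The instance is *contractive* if every $A_h$ is $\alpha(h)$-Lipschitz.

**Definition 2.2:** An *algorithm* knows $P$ and $\epsilon$ and has a random seed. On the basis of the seed and the answers received so far, it either stops with an output $\hat x\in M$ or makes another query. The $n$th query consists of any level $h(n)\in H$ and any point $x(n)\in M$. It costs $C(h(n))$, and its answer is $y(n)=A_{h(n)}x(n)$. All other computation is free.

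Whenever probabilities are involved, the rules of the algorithm and the mapping $(h,x)\mapsto A_hx$ are required to be measurable. On $\ell_\infty$, we use the $\sigma$-field generated by the coordinates.

For $\delta\in[0,1)$, consider the algorithms that, on every instance, stop with $d(\hat x,x_0^*)\le\epsilon$ with probability at least $1-\delta$. The *complexity* $\mathrm{comp}_\delta(P,\epsilon)$ is the infimum of their worst-case expected costs. The infimum of the empty set is $\infty$.

The following assumption is used only in Sections VI and VII.

**Assumption 2.1:** We have $H=(0,1)$, $R=f_3$, a constant $K$, and

$$\alpha(h)=1-f_1h^q,\qquad C(h)=f_2h^{-r},\qquad D(h)=f_3h^s.$$

Here $f_2,f_3,s>0$, $q,r\ge0$, $p=(q+r)/s>0$, and $0<f_1\le1$, with $f_1<1$ if $q=0$.

Such a problem is monotone. The model of [CT90] also has the level $h=1$, whose fixed point serves as the starting point. An instance of that model gives one of ours with $o=x_1^*$. Conversely, ours becomes one of theirs if we set $A_1\equiv o$. Thus, both our upper and our lower bounds apply to that model.

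## III. SCHEDULES AND ONE–WAY ALGORITHMS

A *schedule* is a finite, possibly empty, sequence $S=((t_1,h_1),\ldots,(t_m,h_m))$ of *stages*, where each $t_i$ is a positive integer and $h_i\in H$. Its cost is $c(S)=\sum_it_iC(h_i)$. Its error bound is $e(S)=e_m$, where

$$e_0=R,\qquad e_i=K(h_i)\alpha(h_i)^{t_i}\big(e_{i-1}+D(h_i)\big)+D(h_i). \tag{3.1}$$

We define

$$W(P,\epsilon)=\inf\{c(S)\mid e(S)\le\epsilon\}. \tag{3.2}$$

**Lemma 3.1:** On every metric space and every instance, $d(A_{h_m}^{t_m}\cdots A_{h_1}^{t_1}o,\,x_0^*)\le e(S)$.

**Proof:** A point within $e_{i-1}$ of $x_0^*$ is within $e_{i-1}+D(h_i)$ of $x_{h_i}^*$. Apply Eq. (2.1), then Eq. (2.2), and use induction. **Q.E.D.**

We say that level $h'$ *dominates* level $h$ if $\alpha(h')\le\alpha(h)$ and $C(h')\le C(h)$. A schedule is *reduced* if there are no $i<j$ such that $h_j$ dominates $h_i$. A reduced schedule never returns to a level. For a monotone problem, it is *one-way*, that is, $h_1>\cdots>h_m$.

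**Lemma 3.2:** For every schedule $S$, there is a reduced schedule $S'$ with $c(S')\le c(S)$ and $e(S')\le e(S)$.

**Proof:** Suppose that $i<j$ and $h_j$ dominates $h_i$. Delete stage $i$ and add $t_i$ iterations to stage $j$. The cost does not increase.

Let $\rho=\alpha(h_j)^{t_i}$. Then $\rho\le1$ and $\rho e_{i-1}\le e_i$. The stages strictly between $i$ and $j$ act on the error bound by an affine function $F$ with nonnegative coefficients. Hence,

$$\rho\big(F(e_{i-1})+D(h_j)\big)\le F(e_i)+D(h_j).$$

Multiplying by $K(h_j)\alpha(h_j)^{t_j}$ and adding $D(h_j)$, we see that the bound after stage $j$ does not increase. Neither do the later bounds. Each such operation removes a stage, so repeating it ends with a reduced schedule. **Q.E.D.**

## IV. THE LOWER BOUND AND EXACT OPTIMALITY

**Theorem 4.1:** Let $M=\ell_\infty$, and let $P$ be any problem. There is a random instance of $P$, contractive if $K\equiv1$, on which every algorithm has the following property with probability one. If it stops with output $\hat x$, then there is a reduced schedule $S$, costing no more than the algorithm has spent, such that

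$$\|\hat x-x_0^*\|\ge e(S).$$

Consequently, for every $\epsilon>0$ and $\delta\in[0,1)$,

$$\mathrm{comp}_\delta(P,\epsilon)=(1-\delta)\,W(P,\epsilon). \tag{4.1}$$

If $P$ is monotone, $S$ is one-way, and the infimum defining $W$ may be restricted to one-way schedules.

Hiding information in coordinates that are uncovered gradually is a standard method for oracle lower bounds [NY83]. The difficulty here is that both triangle inequalities behind (1.1) must be tight for every sequence of levels at once. To achieve this, we use many randomly signed and truncated copies of the Fréchet–Kuratowski embedding of a star, with center $x_0^*$ and edge lengths $D(h)$.

**Proof:** We index the coordinates of $\ell_\infty$ by a countable set with two kinds of elements.

- A *main* coordinate is a triple $\gamma=(I,b,i)$. Here $I\subset\mathbb R$ is an open interval with rational endpoints, $b\le R$ is rational, and $i$ is a positive integer. The coordinates with a common $(I,b)$ form a *group*.
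- A *tag* coordinate is an open rectangle $J\subset\mathbb R^2$ with rational vertices.

Every coordinate receives an independent uniform sign $\sigma_\gamma\in\{-1,1\}$, independent of the seed. For a main coordinate $\gamma=(I,b,i)$, let

$$[x_0^*]_\gamma=\sigma_\gamma b_+,\qquad 
w_h(\gamma)=\begin{cases}(b+D(h))_+,&h\in I,\\ (b-D(h))_+,&h\notin I.\end{cases} \tag{4.2}$$

The tag coordinates of $x_0^*$ are zero. For $\theta\ge0$, define $g_h(\theta)\in\ell_\infty$ by

$$[g_h(\theta)]_\gamma=\sigma_\gamma\big(w_h(\gamma)-\theta\big)_+,\qquad
[g_h(\theta)]_J=\begin{cases}\sigma_J\theta,&K(h)>1\text{ and }(h,\theta)\in J,\\0,&\text{otherwise.}\end{cases} \tag{4.3}$$

Let $x_h^*=g_h(0)$, and let

$$\phi_h(x)=\inf_{F\text{ finite}}\ \sup_{\gamma\notin F}\big|[x-x_h^*]_\gamma\big|,$$

where $\gamma$ ranges over coordinates of both kinds. Finally, set

$$A_hx=g_h\big(\alpha(h)\psi_h(x)\big),\qquad
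\psi_h(x)=\begin{cases}\theta,&K(h)>1\text{ and }x=g_h(\theta),\ \theta>0,\\ K(h)\phi_h(x),&\text{otherwise.}\end{cases} \tag{4.4}$$

In the first case, $\theta=\sup_J|x_J|$, so $\psi_h$ is well defined. These formulas are jointly measurable in $(\sigma,h,x)$. The purpose of the tags is to charge the factor $K(h)$ to every query that does not continue an earlier iteration at level $h$.

**Lemma 4.1:** For every choice of signs, this is an instance of $P$. If $K(h)=1$, then $A_h$ is $\alpha(h)$-Lipschitz.

**Proof:** We have $\|x_0^*\|\le R$ and $|w_h(\gamma)-b_+|\le D(h)$, which gives Eq. (2.2). The function $\phi_h$ is 1-Lipschitz and satisfies $\phi_h(x)\le\|x-x_h^*\|$.

If $K(h)=1$, then $g_h$ is 1-Lipschitz. Thus $A_h$ is $\alpha(h)$-Lipschitz, and it fixes $x_h^*$.

If $K(h)>1$, then $\|g_h(\theta)-x_h^*\|=\theta=\psi_h(g_h(\theta))$ for all $\theta\ge0$. For $t\ge1$, it follows that $A_h^tx=g_h(\alpha(h)^t\psi_h(x))$. In both cases of Eq. (4.4), $\psi_h(x)\le K(h)\|x-x_h^*\|$. This proves Eq. (2.1). **Q.E.D.**

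Now fix an algorithm. Its $j$th answer is $y(j)=g_{h(j)}(\theta(j))$, where $\theta(j)=\alpha(h(j))\psi_{h(j)}(x(j))$. Let $\mathcal F_n$ be generated by the seed and the pairs $(\theta(j),y(j))$, $j\le n$. Nothing is added after the algorithm stops. A coordinate is *hidden* at time $n$ if $y(1),\ldots,y(n)$ all vanish there. The signs of the other coordinates can be read from the answers.

**Lemma 4.2:** For every $n$:

(a) Conditionally on $\mathcal F_n$, the hidden signs are independent and uniform.

(b) Almost surely, if query $n+1$ falls under the first case of Eq. (4.4), then $x(n+1)=y(j)$ for some $j\le n$ with $h(j)=h(n+1)$.

**Proof:** Part (a) holds for $n=0$. We assume it for $n$ and prove (b) for $n$ and (a) for $n+1$. Condition on $\mathcal F_n$. This fixes the next query $(h,x)$, the hidden set, and all signs outside that set.

Suppose that $K(h)>1$. The only possible value of $\theta$ in the first case is $\bar\theta=\sup_J|x_J|$, and that case is excluded if $\bar\theta=0$. Let $\bar\theta>0$. If $(h,\bar\theta)=(h(j),\theta(j))$ for some $j\le n$, the first case occurs exactly when $x=y(j)$, which is already decided. Otherwise, infinitely many rectangles contain $(h,\bar\theta)$ and none of the points $(h(j),\theta(j))$. These rectangles are hidden, and the equality $x=g_h(\bar\theta)$ prescribes all of their signs. It therefore has probability zero. This proves (b).

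Changing finitely many signs does not change $\phi_h(x)$. By Kolmogorov's zero–one law, $\phi_h(x)$ is almost surely constant under the conditional distribution. Together with the preceding paragraph, this shows that $\theta(n+1)$ is almost surely determined by $\mathcal F_n$. By Eq. (4.3), so are the absolute values of all coordinates of $y(n+1)$. The new answer thus reveals only the signs on a set determined by $\mathcal F_n$. The remaining signs stay independent and uniform. **Q.E.D.**

With the minimum of the empty set taken to be $\infty$, define

$$E(n)=\min\Big\{R,\ \min_{j\le n}\big[\theta(j)+D(h(j))\big]\Big\},\qquad u_h(n)=\min\{\theta(j)\mid j\le n,\ h(j)=h\}.$$

**Lemma 4.3:** Almost surely, the following hold for all $n$. If query $n+1$ is made at level $h$, then

$$\theta(n+1)\ge\alpha(h)\min\big\{u_h(n),\ K(h)\big(E(n)+D(h)\big)\big\}. \tag{4.5}$$

If the algorithm stops after $n$ queries, then $\|\hat x-x_0^*\|\ge E(n)$.

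**Proof:** Let $x$ be the next query point or the output. By Lemma 4.2(a), almost surely each hidden group contains infinitely many coordinates with $\sigma_\gamma x_\gamma\le0$. At such a coordinate,

$$\big|[x-x_h^*]_\gamma\big|\ge w_h(\gamma),\qquad \big|[x-x_0^*]_\gamma\big|\ge b_+. \tag{4.6}$$

Consider a query at level $h$. Choose $I$ containing $h$ and no other previously queried level, and choose a rational $b\le\min\{u_h(n)-D(h),E(n)\}$. For $j\le n$, we have $b+D(h)\le\theta(j)$ if $h(j)=h$, and $b-D(h(j))\le\theta(j)$ otherwise. Hence, the group $(I,b)$ is hidden. Using Eq. (4.6) and taking the supremum over $b$, we obtain

$$\phi_h(x)\ge\min\{u_h(n),\,E(n)+D(h)\}.$$

Since $K(h)\ge1$, this gives Eq. (4.5) in the second case of Eq. (4.4). In the first case, Lemma 4.2(b) gives $\psi_h(x)\ge u_h(n)$, and Eq. (4.5) again holds.

For the output, take $I=(2,3)$, which contains no level. Every group $(I,b)$ with $b\le E(n)$ is hidden, and Eq. (4.6) completes the proof. **Q.E.D.**

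We now extract a schedule from the run. We claim that for each query $j$ there is a schedule $S_j$, whose last stage is at level $h(j)$, such that

$$c(S_j)\le\sum_{i\le j}C(h(i)),\qquad e(S_j)\le\theta(j)+D(h(j)). \tag{4.7}$$

Assume this for all $j\le n$, where $n\ge0$. Then some schedule $S$, either empty or one of $S_1,\ldots,S_n$, satisfies $e(S)\le E(n)$. Let $h=h(n+1)$.

If the minimum in Eq. (4.5) is $u_h(n)$, choose $j\le n$ with $h(j)=h$ and $\theta(j)=u_h(n)$. Add one iteration to the last stage of $S_j$, which multiplies $e(S_j)-D(h)$ by $\alpha(h)$. Otherwise, append the stage $(1,h)$ to $S$. In both cases, Eqs. (3.1) and (4.5) give Eq. (4.7) for $n+1$.

If the algorithm stops after $n$ queries, we therefore have a schedule of no greater cost with $e(S)\le E(n)\le\|\hat x-x_0^*\|$. By Lemma 3.2, it can be taken to be reduced. This proves the first assertion.

It follows that almost every successful run costs at least $W(P,\epsilon)$. If an algorithm succeeds with probability at least $1-\delta$ on each instance, its expected cost on the random instance is at least $(1-\delta)W(P,\epsilon)$. Its worst-case expected cost is no smaller. Conversely, take any schedule with $e(S)\le\epsilon$, execute it with probability $1-\delta$, and otherwise output $o$. Lemma 3.1 then yields Eq. (4.1). **Q.E.D.**

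The zero–one law needs infinitely many coordinates. For contractions, a counting argument can replace it.

**Theorem 4.2:** Suppose that $K\equiv1$, $D\le R$, and $H$ has $k$ elements. Let $n,L,B$ be positive integers, and let $M=\mathbb R^N$ with the maximum norm, where $N=(k+1)(2L+1)B$. There is a random contractive instance with the following property. For every algorithm that stops within $n$ queries, with probability at least $1-(n+1)N(2N)^n2^{-B}$, some reduced schedule $S$ of no greater cost satisfies

$$\|\hat x-x_0^*\|\ge e(S)-(n+1)R/L.$$

In particular, for $\zeta,\eta\in(0,1)$, dimension $O\big(kn^2\zeta^{-1}\log(2kn/(\zeta\eta))\big)$ suffices for a loss of at most $\zeta R$ with probability $1-\eta$.

**Proof:** Use only main coordinates $(I,b,i)$, where $I$ is empty or a single level, $b$ is a multiple of $R/L$ in $[-R,R]$, and $i\le B$. Keep Eqs. (4.2)–(4.3), and let $A_hx=g_h(\alpha(h)\|x-x_h^*\|)$. As in Lemma 4.1, this is a contractive instance.

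For each of the $(2N)^n$ sequences $(\gamma_j,s_j)_{j\le n}$ of coordinates and signs, consider a simulated run of at most $n$ queries. Its $j$th answer is $g_{h(j)}(\theta(j))$, where

$$\theta(j)=\alpha(h(j))\,\big|[x(j)]_{\gamma_j}-s_jw_{h(j)}(\gamma_j)\big|.$$

In this run, $\theta(j)$ is determined by the past, so the hidden signs remain independent and uniform. Call the run *bad* if some query point or output $x$ has $\sigma_\gamma x_\gamma>0$ throughout a group that is hidden when $x$ is chosen. This has probability at most $(n+1)N2^{-B}$. With the stated probability, therefore, no simulated run is bad.

The true run is one of the simulated runs: let $\gamma_j$ be a coordinate attaining $\|x(j)-x_{h(j)}^*\|$, and let $s_j=\sigma_{\gamma_j}$. If it is not bad, Eq. (4.6) holds at some coordinate of every hidden group. We can then repeat the proof of Lemma 4.3, with $I=\{h\}$ for a query, $I=\emptyset$ for the output, and $b$ rounded down to a multiple of $R/L$. Both conclusions hold with a loss of at most $R/L$. The induction for Eq. (4.7) now gives $e(S_j)\le\theta(j)+D(h(j))+jR/L$, and the result follows. **Q.E.D.**

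## V. CONTRACTIONS IN HILBERT SPACE

In this section, $M$ is a real Hilbert space and $K\equiv1$. The inner product allows a better recursion than Eq. (3.1). For $e,D>0$ and $a\in(0,1)$, define $\Phi(e,D,a)>0$ by

$$\Phi(e,D,a)^2=\min_{a^2<\lambda\le1}\left[\lambda e^2+(1-\lambda)\frac{D^2}{1-a^2/\lambda}\right]. \tag{5.1}$$

This function is nondecreasing in $e$ and $a$. With $u=\lambda-a^2$, the bracket equals

$$a^2e^2+(1-2a^2)D^2+u(e^2-D^2)+a^2(1-a^2)D^2/u.$$

Minimizing over $0<u\le1-a^2$, we find

$$\Phi(e,D,a)=\begin{cases}a\sqrt{e^2-D^2}+D\sqrt{1-a^2},&D^2<(1-a^2)e^2,\\ e,&\text{otherwise.}\end{cases} \tag{5.2}$$

For a schedule $S$, let $\bar e(S)=\bar e_m$, where $\bar e_0=R$ and $\bar e_i=\Phi(\bar e_{i-1},D(h_i),a_i)$, with $a_i=\alpha(h_i)^{t_i}$. The *relaxed algorithm* for $S$ starts at $0$ and, at stage $i$, performs

$$x:=x+\frac{1-\lambda_i}{1-a_i^2}\big(A_{h_i}^{t_i}x-x\big), \tag{5.3}$$

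where $\lambda_i$ attains the corresponding minimum in Eq. (5.1).

**Lemma 5.1:** On every instance, the error of the relaxed algorithm is at most $\bar e(S)$.

**Proof:** Consider one stage, drop its index, and assume that $\|x-x_0^*\|\le e$. Let $\bar x=x+(A_h^tx-x)/(1-a^2)$ and $\ell=\|\bar x-x\|$. We use the identity

$$\|\omega x+(1-\omega)\bar x-z\|^2=\omega\|x-z\|^2+(1-\omega)\big(\|\bar x-z\|^2-\omega\ell^2\big).$$

With $\omega=a^2$ and $z=x_h^*$, it turns Eq. (2.1) into the known localization $\|\bar x-x_h^*\|\le a\ell$ (see [S01]). By the Cauchy–Schwarz inequality,

$$\|\bar x-x_0^*\|^2\le(a\ell+D(h))^2\le\lambda\ell^2+\frac{D(h)^2}{1-a^2/\lambda}.$$

The new iterate is $\lambda x+(1-\lambda)\bar x$. The identity with $\omega=\lambda$ and $z=x_0^*$ bounds its error by $\Phi(e,D(h),a)$. **Q.E.D.**

An algorithm has *prescribed levels* if the number $n$ of queries and the sequence $h(1),\ldots,h(n)$ are fixed in advance. This sequence may move back and forth in any pattern. The query points and the output may be arbitrary functions of the previous answers.

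**Theorem 5.1:** Let $M$ be an infinite-dimensional real Hilbert space, and let $K\equiv1$. For every deterministic algorithm with prescribed levels, there are a contractive instance and a reduced schedule $S$ of no greater cost such that $\|\hat x-x_0^*\|\ge\bar e(S)$. Hence, the complexity of achieving accuracy $\epsilon$ within this class of algorithms is

$$\bar W(P,\epsilon)=\inf\{c(S)\mid S\text{ reduced},\ \bar e(S)\le\epsilon\}.$$

For monotone problems, these schedules are one-way.

We use two standard results. Kirszbraun's theorem [K34] states that a Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. A strictly feasible semidefinite program with finite value has a dual optimal solution of the same value [VB96]. Describing worst cases through Gram matrices follows the performance estimation method [DT14]. The determinant calculation below was suggested by the analysis of the Gaussian CEO problem [O05].

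**Proof:** Let $H'$ be the set of levels used, let $k=|H'|$, and write $\alpha_t=\alpha(h(t))$. Consider vectors $z_h^t\in\mathbb R^{k+1}$, for $h\in H'\cup\{0\}$ and $t=1,\ldots,n+1$. Let $V$ be the maximum of $\|z_0^{n+1}\|^2$ over the compact set defined by

$$\sum_t\|z_0^t\|^2\le R^2,\qquad \sum_t\|z_h^t-z_0^t\|^2\le D(h)^2,\quad h\in H', \tag{5.4}$$

$$\sum_{j>t}\|z_{h(t)}^j\|^2\le\alpha_t^2\sum_{j\ge t}\|z_{h(t)}^j\|^2,\qquad t=1,\ldots,n. \tag{5.5}$$

The next two lemmas place $V$ between the squared error of the algorithm and $\bar e(S)^2$.

**Lemma 5.2:** On some contractive instance, $\|\hat x-x_0^*\|^2\ge V$.

**Proof:** Fix maximizing vectors, and write $x(n+1)=\hat x$. We construct the answers as the algorithm runs. Once $x(t)$ is chosen, let $F_t$ be the span of $x(1),\ldots,x(t)$ and the ranges of the previously chosen isometries $U_1,\ldots,U_{t-1}$. Choose a linear isometry $U_t:\mathbb R^{k+1}\to M$ whose range is orthogonal to $F_t$, and let $F_t'$ be the sum of $F_t$ and this range. At the end, we set $x_h^*=\sum_tU_tz_h^t$ for $h\in H'\cup\{0\}$. By Eq. (5.4), the required distance bounds hold.

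We choose $y(t)\in F_t'$ so as to maintain the following property, whatever the later isometries are. For each $h$, the query–answer pairs at level $h$, together with $(x_h^*,x_h^*)$, define an $\alpha(h)$-Lipschitz mapping.

At time $t\le n$, let $h=h(t)$ and $p_t=\sum_{j\le t}U_jz_h^j$, and define $p_{t-1}$ in the same way with this $h$. By Eq. (5.5), there is a $\Delta\ge0$ with

$$\Delta^2=\sum_{j\ge t}\|z_h^j\|^2-\alpha_t^{-2}\sum_{j>t}\|z_h^j\|^2.$$

For $x\in F_t$ and $y\in F_t'$, orthogonality gives

$$\|y-x_h^*\|\le\alpha_t\|x-x_h^*\|\iff\|y-p_t\|^2\le\alpha_t^2\big(\|x-p_{t-1}\|^2+\Delta^2\big). \tag{5.6}$$

All earlier query points and answers lie in $F_t$. Consider the mapping that sends $(p_{t-1},\Delta)$ to $p_t$, and sends $(x(j),0)$ to $y(j)$ for every $j<t$ with $h(j)=h$. By induction and Eq. (5.6), it is $\alpha_t$-Lipschitz from a subset of $F_t\times\mathbb R$ into $F_t'$. Extend it by Kirszbraun's theorem, and let $y(t)$ be its value at $(x(t),0)$. Equation (5.6) shows that the property is maintained.

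At the end, extend the data at each level in $H'$ to a contraction of $M$. For the other levels, let $A_h\equiv x_0^*$. Since $\hat x$ is orthogonal to the range of $U_{n+1}$, we have $\|\hat x-x_0^*\|\ge\|z_0^{n+1}\|$. **Q.E.D.**

**Lemma 5.3:** Some reduced schedule $S$ satisfies $c(S)\le\sum_tC(h(t))$ and $\bar e(S)^2\le V$.

**Proof:** In terms of the Gram matrices $G_t$ of the families $(z_h^t)_h$, the problem defining $V$ is a semidefinite program. It is strictly feasible: take $G_t$ to be $\eta^t$ times the identity, with $\eta$ small. Let $\mu_0,\mu_h,\nu_t\ge0$ be optimal multipliers for Eqs. (5.4)–(5.5), and define the quadratic forms

$$Q_t(\xi)=\mu_0\xi_0^2+\sum_{h\in H'}\mu_h(\xi_h-\xi_0)^2+\sum_{h\in H'}N_h(t)\xi_h^2,\qquad N_h(t)=\sum_{j\le t,\ h(j)=h}\nu_j(1-\alpha_j^2).$$

Dual feasibility means that, for all $\xi$,

$$Q_{t-1}(\xi)\ge\nu_t\alpha_t^2\xi_{h(t)}^2\quad(t=1,\ldots,n),\qquad Q_n(\xi)\ge\xi_0^2. \tag{5.7}$$

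Increasing the multipliers $\mu$ preserves Eq. (5.7). We may thus take them all positive, with $V'=\mu_0R^2+\sum_h\mu_hD(h)^2$ arbitrarily close to $V$.

Let $b_h(t)=\mu_h/(\mu_h+N_h(t))$. Eliminating the variables $\xi_h$, $h\in H'$, we obtain

$$\pi_t:=\min_{\xi_0=1}Q_t(\xi)=\mu_0+\sum_h\mu_h\big(1-b_h(t)\big),\qquad \det Q_t=\pi_t\prod_h\frac{\mu_h}{b_h(t)}. \tag{5.8}$$

Equation (5.7) gives $\pi_n\ge1$. It also gives $\nu_t\alpha_t^2[Q_{t-1}^{-1}]_{hh}\le1$ for $h=h(t)$. By the determinant formula for a rank-one update,

$$\frac{\det Q_t}{\det Q_{t-1}}=1+\nu_t(1-\alpha_t^2)[Q_{t-1}^{-1}]_{hh}\le\alpha_t^{-2}.$$

With $\lambda_t=\pi_{t-1}/\pi_t\in(0,1]$, this reads $\lambda_t\,b_h(t)/b_h(t-1)\ge\alpha_t^2$.

If $b_h(n)=1$, then $\lambda_t=1$ at all queries of level $h$, and we discard these queries. For every other level, let $n_h$ be its number of queries, let $\Lambda_h$ be the product of the corresponding $\lambda_t$, and let $T_h=D(h)^2/(1-b_h(n))$. Since $b_h$ changes only at queries of level $h$, multiplying the inequalities for that level gives

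$$\Lambda_h\big(1-D(h)^2/T_h\big)\ge\alpha(h)^{2n_h}. \tag{5.9}$$

Let $[\lambda,T]$ denote the function $w\mapsto\lambda w+(1-\lambda)T$. Apply the functions $[\lambda_t,T_{h(t)}]$ to $R^2$, in order of time. By Eq. (5.8), the result is

$$\frac1{\pi_n}\Big(\mu_0R^2+\sum_t(\pi_t-\pi_{t-1})T_{h(t)}\Big)\le\frac{V'}{\pi_n}\le V'.$$

Applying $[\lambda,T]$ just before $[\lambda',T']$, instead of just after it, lowers the value after the pair by $(1-\lambda)(1-\lambda')(T-T')$. Hence, sorting the functions by decreasing $T$ does not increase the result. Break ties so that each level stays together. The functions of level $h$ then compose to $[\Lambda_h,T_h]$.

Suppose that a level $h'$ dominates a level $h$ that comes earlier in this order. Lower $T_h$ to $T_{h'}$, and sort again so that the two functions are adjacent. Neither step increases the result. Merge them into $[\Lambda_h\Lambda_{h'},T_{h'}]$, assigned to level $h'$ with $n_h+n_{h'}$ iterations. The cost does not increase, and Eq. (5.9) is preserved because $\Lambda_h\ge\alpha(h)^{2n_h}\ge\alpha(h')^{2n_h}$. Repeating this, we arrive at a reduced schedule $S$.

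By Eqs. (5.1) and (5.9), each stage of $S$ satisfies

$$\Phi\big(\sqrt w,D(h),\alpha(h)^{n_h}\big)^2\le\Lambda_hw+(1-\Lambda_h)T_h,\qquad\forall w>0.$$

Therefore, $\bar e(S)^2\le V'$. Only finitely many schedules have levels in $H'$ and at most $n$ iterations, so we can let $V'$ decrease to $V$. **Q.E.D.**

Lemmas 5.2 and 5.3 prove the first assertion of the theorem. Lemma 5.1 supplies the matching upper bound. **Q.E.D.**

## VI. THE LEADING CONSTANT

We now evaluate $W$ and $\bar W$ for power laws. For $u>v>1$, let

$$\tau(u,v)=\log\frac{K(u+1)}{v-1},\qquad \bar\tau(u,v)=-\log\sin\Big(\arcsin\frac vu-\arcsin\frac1u\Big).$$

A stage $(t,h)$ of Eq. (3.1) takes the bound $uD(h)$ to $vD(h)$ exactly when $t|\log\alpha(h)|=\tau(u,v)$. The function $\bar\tau$ plays the same role for the relaxed algorithm. Indeed, the first expression in Eq. (5.2) equals $e\sin(\arcsin(D/e)+\arcsin a)$, and it applies when the sum of the two angles is less than $\pi/2$. Define

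$$\kappa=\inf_{u>v>1}\frac{\tau(u,v)}{v^{-p}-u^{-p}},\qquad \bar\kappa=\inf_{u>v>1}\frac{\bar\tau(u,v)}{v^{-p}-u^{-p}}.$$

Both constants are at least $1/p$, because both numerators exceed $\log(u/v)$.

**Theorem 6.1:** Let Assumption 2.1 hold.

(a) If $q>0$, then, as $\epsilon/f_3\to0$ and uniformly in $f_1,f_2$,

$$W(P,\epsilon)=\big(\kappa+o(1)\big)\frac{f_2}{f_1}\Big(\frac{f_3}{\epsilon}\Big)^p.$$

If also $K=1$, the same formula holds for $\bar W$, with $\bar\kappa$ in place of $\kappa$.

(b) If $q=0$, let $a_t=K(1-f_1)^t$ and

$$\kappa_0=\min_{t\ge1,\ a_t<1}\ \frac{t\,(1+a_t)^p}{\big(1-a_t^{p/(p+1)}\big)^{p+1}},$$

where $t$ ranges over integers. Then, for $0<\epsilon<f_3$,

$$\kappa_0f_2\big[(f_3/\epsilon)^p-1\big]\le W(P,\epsilon)\le\kappa_0f_2(f_3/\epsilon)^p.$$

**Proof:** By scaling, we may take $f_2=f_3=1$ and $\epsilon<1$. Stages that do not lower the error bound can be deleted. For the lower bounds, we therefore assume that $1=e_0>\cdots>e_m$ and $e_m\le\epsilon$.

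(a) Consider a stage $(t,h)$ that takes $e$ to $e'<e$. Then $e'>D(h)=h^s$, and the definition of $\kappa$ gives

$$t|\log\alpha(h)|\ge\kappa h^{q+r}\big(e'^{-p}-e^{-p}\big).$$

Since $|\log\alpha(h)|\le f_1h^q/(1-h^q)$ and $h^q\le e'^{\,q/s}$, the cost of the stage satisfies

$$th^{-r}\ge\frac\kappa{f_1}\int_{e'}^{e}\big(1-w^{q/s}\big)\,p\,w^{-p-1}\,dw.$$

Summing over the stages, we obtain at least $\kappa/f_1$ times the integral from $\epsilon$ to $1$. That integral is $(1-o(1))\epsilon^{-p}$.

For the upper bound, fix $u>v>1$. Let $z=u/v$ and $\epsilon_j=\epsilon z^j$, and let $m$ be the least integer with $\epsilon_m\ge1$. For $j=m-1,\ldots,0$, in this order, use the stage

$$h_j=(\epsilon_j/v)^{1/s},\qquad t_j=\big\lceil\tau(u,v)/(f_1h_j^q)\big\rceil. \tag{6.1}$$

This schedule is one-way. The stage with index $j$ takes a bound of at most $\epsilon_{j+1}$ to a bound of at most $\epsilon_j$. The total cost is at most

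$$\frac{v^p\epsilon^{-p}}{f_1}\sum_{j\ge0}\Big(\tau(u,v)+\min\{1,\epsilon z^j\}^{q/s}\Big)z^{-jp}.$$

By dominated convergence, the sum tends to $\tau(u,v)/(1-z^{-p})$ as $\epsilon\to0$. Taking the infimum over $u,v$ gives the constant $\kappa$. None of the error terms depends on $f_1$. The proof for $\bar W$ is the same, with $\bar\tau$ in place of $\tau$.

(b) A stage with $t$ iterations takes $uD(h)$ to $vD(h)$, where $v=a_t(u+1)+1$. It can lower the bound only if $a_t<1$. For such a $t$, differentiation in $u$ shows that $v^{-p}-u^{-p}$ is largest when

$$v=a_t^{1/(p+1)}u=\frac{1+a_t}{1-a_t^{p/(p+1)}}. \tag{6.2}$$

The largest value is $(1-a_t^{p/(p+1)})^{p+1}/(1+a_t)^p$. Hence, a stage taking $e$ to $e'$ costs $tD(h)^{-p}\ge\kappa_0(e'^{-p}-e^{-p})$. Summation gives the lower bound.

For the upper bound, take $t$ attaining $\kappa_0$, and take $u,v$ from Eq. (6.2). Use the levels of Eq. (6.1), with $t$ iterations at each. The cost is at most $tv^p\epsilon^{-p}/(1-z^{-p})=\kappa_0\epsilon^{-p}$. **Q.E.D.**

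## VII. EXAMPLES

The decimal values in this section are numerical evaluations of the preceding formulas and serve only as illustrations.

### A grid-dependent convergence rate

Let $K=q=r=s=1$, so that $p=2$. Then $\kappa\approx5.04$, with $u\approx3.59$ and $v\approx1.15$. The multigrid principle of [CT90] recommends iterating until the distance to $x_h^*$ is comparable to the discretization error. Theorem 6.1 makes this quantitative: one should iterate until the bound on that distance is about $0.15\,D(h)$, and then refine by a factor of about $3.1$. By Theorem 4.1, no always-correct algorithm on $\ell_\infty$ has a leading constant below $\kappa$. In a Hilbert space, relaxation lowers the constant to $\bar\kappa\approx4.51$.

### A grid-independent convergence rate

Let $K=1$, $\alpha\equiv1/10$, and $r=s=2$. These values model a fast inner solver for a second-order discretization in the plane. Here $p=1$, and $\kappa_0\approx2.35$ is attained at $t=1$. Thus, one iteration per level, with mesh ratio $10^{1/4}\approx1.78$, is optimal on $\ell_\infty$ up to an additive cost of $\kappa_0f_2$, at every accuracy.

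### Low-dimensional spaces

The lower bound of [CT90] requires only that $M$ contain an interval. That hypothesis cannot suffice for unrestricted algorithms. On the real line with $K=1$, the sign of $A_hx-x$ tells on which side of $x$ the point $x_h^*$ lies. Bisection at the level with $D(h)=\epsilon/2$ then costs $O(\epsilon^{-r/s}\log(1/\epsilon))$, which is $o(\epsilon^{-p})$ when $q>0$.

## VIII. DISCUSSION

Suppose that nothing is known beyond convergence rates, discretization error bounds, and costs. Then the elementary recursion (1.1) gives the exact worst-case complexity over metric spaces, and for monotone problems one-way algorithms suffice. Any worst-case gain from adaptivity, extrapolation, or returning to coarse grids must come from additional structure in the mappings or in the space. An inner product is one such structure. For deterministic algorithms with prescribed levels, it changes the best update but still gives no reason to return to a level.

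Two questions remain open. First, we do not know whether $\bar W$ can be improved in a Hilbert space by choosing the levels adaptively or by randomizing. Second, when $K(h)>1$, the mappings of Section IV need not be continuous. This is allowed by Eq. (2.1), as it is in [CT90], but the exact complexity may be lower for smaller classes such as multistep contractions.
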